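# A Single Split Can Make Exact Interventional SHAP Intractable for Model Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interventional SHAP values of regression trees with linear leaves can be computed in polynomial time, using a decomposition that is valid for arbitrary leaf models. One might expect the same result whenever the SHAP values of the leaf models are tractable. We construct a counterexample: a class of Boolean leaf models whose exact SHAP values are computable in polynomial time for every instance and every background dataset, but become #P-hard below a single split. The pairwise interaction values of the same trees remain tractable. More generally, for any leaf class, fixed depth $d$ and fixed interaction order $u$, the complexity depends only on $d-u$, up to polynomial-time reductions. Every integer occurs as the point at which it jumps from polynomial time to #P-hard. For real-valued leaf models accessed only through predictions and single-reference explanations, we also prove an unconditional exponential lower bound. Our leaf classes are artificial, and the bounds concern exact computation.

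## 1 Introduction

SHAP values (Lundberg and Lee 2017) distribute a prediction among the input features. In the interventional variant, absent features are filled in from a background dataset. The definition sums over exponentially many coalitions, so exact algorithms rely on the structure of the model.

Lundberg et al. (2020) gave a polynomial-time algorithm for trees with constant leaves. Zern, Broelemann, and Kasneci (2023) extended it to linear leaves. They write the contribution function of a model tree as a sum of leaf contribution functions, each restricted to an interval of coalitions. This step holds for all leaf models. They then evaluate the summands by a closed formula for linear functions.

How far can this result be extended? The leaf models must have tractable SHAP values, since a single leaf is a tree. The strongest possible extension would say that this condition suffices. That is plausible, because a split only selects between two models. It is even true if background datasets are replaced by product distributions.

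We show that it fails for background datasets, unless all #P problems can be solved in polynomial time. The difficulty lies in making the leaf models tractable for *all* instances and backgrounds. The hard quantity must cancel from each of exponentially many explanations, yet appear as soon as one split is added.

### 1.1 Contribution

Let $d$ be the depth of the tree and $u$ the interaction order, with $u=1$ for SHAP values. Both are fixed unless stated otherwise.

1. For every leaf class, the complexity of exact computation depends only on $d-u$ and is monotone in it, up to polynomial-time reductions. We also characterize the leaf classes that are tractable at unrestricted depth (Theorem 1).
2. Suppose an unknown real-valued leaf model on $n$ features is accessible only through predictions and single-reference interaction values of trees of depth $d$. Then exact SHAP values at depth $d+1$ require $2^{\Omega(n)}$ calls (Theorem 2).
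3. As our main result, we construct for every integer $\kappa$ a class of $\{0,1\}$-valued leaf models for which exact computation takes polynomial time if $d-u<\kappa$ and is #P-hard otherwise (Theorem 3).

Section 2 fixes the setting, Section 3 presents the constructions and results, and Section 4 concludes. All proofs are in Appendix A.

### 1.2 Related Work

**Algorithms for Trees** The running time of Zern, Broelemann, and Kasneci (2023) was improved for constant leaves by Nadel and Wettenstein (2026) and Wettenstein, Nadel, and Boker (2026). Marzouk et al. (2025) extended tractability to weighted automata and hidden Markov distributions, and found complexity gaps between interventional and conditional SHAP. Our gaps occur within one variant and one type of background.

**SHAP and Counting** For product distributions on finite domains, computing SHAP values is equivalent to computing expectations (Van den Broeck et al. 2021). Interaction values also reduce to expectations (Barceló, Cominetti, and Morgado 2025). Conditioning on a leaf preserves independence, so in that setting tractable leaves give tractable trees at every depth.

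For Boolean games, Shapley values reduce to counting satisfying assignments of each size (Deutch et al. 2022). Kara, Olteanu, and Suciu (2023) proved equivalence for classes closed under replacing variables by disjunctions of new variables. Theorem 1(b) is an observation in this spirit. The closest separation we know is by Broadrick et al. (2025), who show that tractable marginalization need not give tractable evaluation of the multilinear extension. It does not concern Shapley values.

**Tools** The weighted integrals below include, up to normalization, the Beta Shapley values with integer parameters (Kwon and Zou 2022). Our main construction uses three classical ideas: list decoding of Reed–Solomon codes (Sudan 1997; Guruswami and Sudan 1999), fair bits obtained from pairs of biased bits (von Neumann 1951), and polynomials with small coefficients and a high-order zero, as in the Erdős–Szekeres problem (Atkinson 1961).

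## 2 Preliminaries

**Notation** The features are $N=\{1,\dots,n\}$, and $[A,B]=\{S: A\subseteq S\subseteq B\}$. For a bit vector $z$, the number of ones on a set $C$ is $|z_C|$. Numbers are rational and written in binary. Reductions are polynomial-time Turing reductions.

### 2.1 Shapley Values and Interaction Indices

Let $\tilde v(t_1,\dots,t_n)$ be the multilinear extension of a contribution function $v\colon 2^N\to\mathbb Q$. Write $\partial_U$ for the mixed partial derivative in the variables of $U$. The Shapley interaction index of a nonempty set $U$ is

$$\phi_U(v)=\int_0^1(\partial_U\tilde v)(t,\dots,t)\,dt \tag{1}$$

(Owen 1972; Grabisch, Marichal, and Roubens 2000). Its order is $|U|$, and order one gives the Shapley values.

### 2.2 Interventional SHAP for Model Trees

For a model $f$, an instance $x$ and a reference point $r$, let $v_{x,r}(S)=f(x_S,r_{N\setminus S})$. The interventional interaction value for a background dataset $D$ is the mean of $\phi_U(v_{x,r})$ over $r\in D$.

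A *leaf class* $\mathcal F$ is a set of finitely described models that can be evaluated in polynomial time. A *model tree over* $\mathcal F$ has axis-parallel threshold splits. Each leaf holds a constant or a member of $\mathcal F$ applied to distinct features. For fixed $d\ge0$ and $u\ge1$, we study the following problem.

> $\mathrm{SHAP}_{\mathcal F}(d,u)$: Given a model tree over $\mathcal F$ of depth at most $d$, an instance $x$, a dataset $D$ and a set $U$ of $u$ features, compute the exact interventional interaction value of $U$.

Zern, Broelemann, and Kasneci (2023, Eq. 18) decompose the contribution function of a model tree as

$$v_{x,r}=\sum_{\nu}v_{\nu,x,r}\cdot\mathbf 1_{[A_\nu,B_\nu]}. \tag{2}$$

The sum runs over the reachable leaves, and $v_{\nu,x,r}$ is the contribution function of the model at leaf $\nu$. One traversal of the tree finds the intervals. All features in $A_\nu\cup(N\setminus B_\nu)$ lie on the path to $\nu$.

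## 3 Framework

Subsection 3.1 identifies the quantities that a tree needs from its leaves. Subsection 3.2 builds leaf models for which these quantities almost always vanish. Subsection 3.3 adds up exponentially many such models to encode a counting problem.

### 3.1 Trading Depth for Interaction Order

For a nonzero polynomial $w$ and a set $W$ of features, define the *moment*

$$M_{x,r}(w,W)=\int_0^1 w(t)\,(\partial_W\tilde v_{x,r})(t,\dots,t)\,dt$$

of a leaf model. Its *excess* is $\deg w-|W|$.

**Proposition 1.**

*(a) An interaction value of order $u$ of a tree of depth at most $d$ is a linear combination of moments of its leaves, with $|W|\le u$ and excess at most $d-u$. There is at most one term per leaf and reference point, and the combination can be found in polynomial time.*

*(b) For $|W|\le u$, the moment $M_{x,r}(t^j,W)$ is an interaction value of order $u$ of a tree of depth $j-|W|+u$. One leaf holds the model, all other leaves are zero, and there is one reference point.*

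**Theorem 1.** *Let $\mathcal F$ be any leaf class.*

*(a) If $d-u\le d'-u'$, then $\mathrm{SHAP}_{\mathcal F}(d,u)$ reduces to $\mathrm{SHAP}_{\mathcal F}(d',u')$.*

*(b) For fixed $u$ and unrestricted depth, the problem is equivalent to computing $\sum_{|S|=j}v_{x,r}(S)$ for given $f\in\mathcal F$, $x$, $r$ and $j$.*

Thus each leaf class has a *threshold* $\kappa\in\mathbb Z\cup\{\pm\infty\}$ such that $\mathrm{SHAP}_{\mathcal F}(d,u)$ is tractable exactly when $d-u<\kappa$. Linear leaves have threshold $+\infty$. We now ask which finite thresholds occur.

### 3.2 Leaf Models with Vanishing Moments

Our leaf models first replace each feature $x_i$ by the bit $\mathbf 1[x_i>1/2]$. They then apply a function $F\colon\{0,1\}^n\to\mathbb Q$, which we identify with its multilinear extension. By the chain rule, every moment is $0$ or $\pm\Lambda(F)$, where

$$\Lambda(F)=\int_0^1 w(t)\,(\partial_WF)(\gamma(t))\,dt,\qquad \gamma_i(t)\in\{0,1,t,1-t\}. \tag{3}$$

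Here $\gamma$ is the line from the bits of $r$ to the bits of $x$. For $x=(1,\dots,1)$ and $r=(0,\dots,0)$, the moment equals $\Lambda(F)$ with $\gamma=(t,\dots,t)$.

We call $\Lambda$ a *probe* of excess $\deg w-|W|$. The *label* of coordinate $i$ is $\partial$ if $i\in W$, and $\gamma_i$ otherwise. A prediction is a probe with $w=1$ and all labels in $\{0,1\}$.

**Proposition 2.** *Let $H(X)=\sum_jh_jX^j$ have a zero of order exactly $m\ge0$ at $X=1$, with $h_j=0$ unless $\rho\le j\le c-\rho$. Let $F(z)=P(z)\,h_{|z_C|}$, where $|C|=c$ and $P$ is multilinear in the coordinates outside $C$. Let $\Lambda$ be a probe of excess $e$.*

*(a) Suppose all but at most $\rho$ coordinates of $C$ share a label, which is $t$ or $1-t$. If $\deg P+e<m$, then $\Lambda(F)=0$.*

*(b) Suppose all coordinates of $C$ have label $t$, and $w\cdot(\partial_WP)(\gamma)$ has degree $m$ and leading coefficient $\eta$. Then*
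$$\Lambda(F)=\frac{\eta\;c!\;H^{(m)}(1)}{(c+m+1)!}\ne0 .$$

For example, let $F$ indicate that exactly $c/2$ of $c$ bits are one. Its SHAP values vanish for the all-ones instance and the all-zeros reference. They still vanish if both points are changed on a common set of fewer than $c/2$ features. Now place $F$ below a split on a new feature, which sends the instance to $F$ and the reference to a zero leaf. For the unchanged points, that feature receives the value $1/(c+1)$.

To control the remaining probes, we multiply by *guards*. A guard is a factor of one of three forms, on coordinates that the other factors do not use.

| Guard | It is *tripped* if |
|---|---|
| $z_i$ | $i$ has label $0$ |
| $1-z_i$ | $i$ has label $1$ |
| $1-z_i-z_j$ | $i,j$ have labels $t$ and $1-t$, in either order |

A tripped guard vanishes on $\gamma$ and is not differentiated, so it forces $\Lambda(F)=0$.

Call a probe *coherent* on a set of coordinates if at least $7/8$ of them have label $t$, or at least $7/8$ have label $1-t$. Proposition 2 handles coherent probes, and randomly placed guards handle the others. This gives our first lower bound.

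**Theorem 2.** *Fix $d\ge0$. Let $f$ be an unknown real-valued leaf model on $n$ binary features, with $n$ a multiple of $16$. An oracle call returns either a prediction of $f$, or one interaction value of any order, for one instance and one reference point, of any tree over $\{f\}$ of depth at most $d$. Every randomized algorithm that decides with probability $2/3$ whether a SHAP value of a tree of depth $d+1$ over $\{f\}$ is zero needs $2^{\Omega(n)}$ calls in the worst case.*

The bound is optimal up to the constant in the exponent, since $2^n$ predictions determine $f$.

### 3.3 Hiding a Counting Problem

We will use one guarded function for each assignment $y$ of a Boolean formula. For a given incoherent probe, we must be able to list all assignments whose guards are not tripped.

**Proposition 3.** *Let $k\ge1$, and let $p\ge\max(k,2^{21})$ be a power of two. A* region *with parameter $p$ has $p^{30}$* left *and $p^{30}$* right *coordinates. From $y\in\{0,1\}^k$, one can compute in time polynomial in $p$ a set of guards on disjoint coordinates of the region, such that:*

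*(a) Each side has $p^{29}$ guards $z_i$ and $p^{29}$ guards $1-z_i$. Each guard $1-z_i-z_j$ joins a left and a right coordinate. The number of these is at most $p^{29}$ and independent of $y$.*

*(b) For $y\ne y'$, some coordinate has guard $z_i$ for $y$ and guard $1-z_i$ for $y'$.*

*(c) Given a probe with $|W|\le p$ that is not coherent on the region, one can compute in time polynomial in $p$ a list containing every $y$ with no tripped guard.*

**Parameters** Fix $\kappa\in\mathbb Z$, and let $\psi$ be a CNF formula in $k\ge1$ variables. Let $p$ be the least power of two with $p\ge\max(k,|\kappa|,2^{21})$. Put

$$n_0=2p^{30},\quad s=n_0^2,\quad n_1=2s^{60},\quad R=n_1/s^3,\quad m=R\tbinom s2,\quad K=Rs\log_2s,$$

$$H(X)=\sum_jh_jX^j=X^{n_1/8}\prod_{0\le i<j<s}(1-X^{j-i})^R .$$

This polynomial has a zero of order $m$ at $1$, while its coefficients are bounded by $2^K$, with $K$ much smaller than $m$ (Lemma 1).

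**Coordinates** We use one *large region* with parameter $s^2$, which has $n_1$ coordinates. We also use $K+1$ *small regions* with parameter $p$, numbered $0,\dots,K$. They supply fair bits, with which we simulate the numbers $h_j$ by values in $\{0,\pm1\}$. Finally there are *padding* coordinates, which are neither left nor right.

For $y\in\{0,1\}^k$, place the guards of $y$ in every region. Let $C_y$ be the set of unguarded coordinates of the large region. In each small region, match the unguarded left coordinates to the unguarded right coordinates in a fixed order. Let $P_y$ be the product of

- all guards,
- the factor $z_i+z_j-2z_iz_j$ for each matched pair, and
- the factor $z_i$ for each padding coordinate.

Choose the number of padding coordinates so that $\deg P_y=m-\kappa$. By Lemma 1, this number is independent of $y$ and at least $|\kappa|$.

**The Leaf Model** Given $y$ and $z$, let $h=h_{|z_{C_y}|}$. Let $\chi_i$ be the parity of the unguarded left bits of small region $i$, and let $\chi$ be the parity of the unguarded left bits of all regions. Define

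$$G_y(z)=P_y(z)\,\operatorname{sgn}(h)\cdot\mathbf 1\Big[\sum_{i=1}^K2^{i-1}\chi_i<|h|\Big]\cdot\mathbf 1\big[(-1)^\chi=\operatorname{sgn}(h)\big]. \tag{4}$$

With $\operatorname{par}(z)\in\{0,1\}$ the parity of all left bits, put

$$F_\psi=\operatorname{par}+\sum_{y\text{ satisfies }\psi}G_y . \tag{5}$$

The class $\mathcal F_\kappa$ consists of these models, each described by its formula $\psi$. The number of features is polynomial in $k$. Algorithm 1 evaluates probes of small excess without expanding the sum in (5).

Algorithm 1: Evaluating a Probe

```
Input:  formula ψ, probe Λ with excess < κ and |W| ≤ p
Output: Λ(F_ψ)
if Λ is coherent on every region then
    L ← empty list
else
    L ← list from Proposition 3(c) for an incoherent region
end if
return Λ(par) + sum of Λ(G_y) over all y ∈ L that satisfy ψ
```

**Theorem 3.** *For every $\kappa\in\mathbb Z$, the models in $\mathcal F_\kappa$ are $\{0,1\}$-valued and can be evaluated in polynomial time. For all fixed $d\ge0$ and $u\ge1$, the problem $\mathrm{SHAP}_{\mathcal F_\kappa}(d,u)$ is solvable in polynomial time if $d-u<\kappa$, and is #P-hard if $d-u\ge\kappa$.*

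Table 1 shows the case $\kappa=0$. There, the hard trees have one split, one zero leaf and one reference point.

| | $d=0$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|---|
| SHAP values | polynomial | #P-hard | #P-hard | #P-hard |
| Pairwise interactions | polynomial | polynomial | #P-hard | #P-hard |
| Triple interactions | polynomial | polynomial | polynomial | #P-hard |

Table 1: Complexity of exact interventional values for model trees over $\mathcal F_0$.

### 3.4 Discussion

**Admissible Leaf Models** A SHAP routine for the leaves is not enough to extend the algorithm of Zern, Broelemann, and Kasneci (2023). Neither is a routine for all trees up to some fixed depth. By Theorem 1(b), what is needed at unrestricted depth is exactly the ability to sum the leaf contribution function over the coalitions of each size.

**Interaction Values** Interaction values are usually regarded as the more expensive explanation. By Theorem 1(a), raising a fixed order never destroys polynomial-time computability. Table 1 shows that it can remove #P-hardness.

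**Choice of Background** SHAP values of the models in $\mathcal F_0$ are tractable for all datasets but #P-hard for product distributions. Indeed, for independent bits with mean $t$, they sum to $f(x)-F_\psi(t,\dots,t)$. Interpolation then gives $\int_0^1F_\psi(t,\dots,t)\,dt$, which is the hard quantity in the proof of Theorem 3.

**Limitations** The polynomials bounding the size of our construction have very large degree. The hardness also requires high precision: for bounded models, sampling gives additive error $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations and constant success probability.

## 4 Conclusion

The polynomial-time result for linear leaves does not extend to all leaf models with tractable interventional SHAP values, unless #P is tractable. One level of depth is equivalent to one order of interaction, and the jump to #P-hardness can occur at any integer value of their difference. It remains open whether a leaf class used in practice has a finite threshold.

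## A Proofs

We prove the statements in the order in which they appeared. Theorem 3 needs three additional lemmas.

*Proof of Proposition 1.* (a) Consider a summand $v\cdot\mathbf 1_{[A,B]}$ of (2), and put $Q=A\cup(N\setminus B)$. Let $x'=(x_B,r_{N\setminus B})$ and $r'=(x_A,r_{N\setminus A})$. The leaf contribution function $v_{x',r'}$ ignores $Q$ and agrees with $v$ on $[A,B]$. Hence the multilinear extension of the summand is
$$\tilde v_{x',r'}\prod_{i\in A}t_i\prod_{i\notin B}(1-t_i).$$
By (1),
$$\phi_U(v\cdot\mathbf 1_{[A,B]})=(-1)^{|U\setminus B|}\,M_{x',r'}\big(t^{|A\setminus U|}(1-t)^{|N\setminus(B\cup U)|},\;U\setminus Q\big). \tag{6}$$
The excess is $|Q\setminus U|-|U\setminus Q|=|Q|-u\le d-u$.

(b) Add $j+u-|W|$ new features, equal to $1$ in the instance and $0$ in the reference. Use a path that reaches the model if all new features are $1$, and returns zero otherwise. Let $U$ consist of $W$ and $u-|W|$ new features. Then (6) gives $M_{x,r}(t^j,W)$. □

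*Proof of Theorem 1.* (a) For $e\ge-u$, let $\mathrm{MOM}(e,u)$ be the problem of computing moments with $|W|\le u$ and excess at most $e$. By linearity, it suffices to treat $w=t^j$. Moments of constants are trivial, so Proposition 1 makes $\mathrm{SHAP}_{\mathcal F}(d,u)$ equivalent to $\mathrm{MOM}(d-u,u)$.

Increasing $e$ or $u$ only enlarges $\mathrm{MOM}(e,u)$. It therefore suffices to reduce $\mathrm{MOM}(e,u+1)$ to $\mathrm{MOM}(e,u)$ for $e\ge-u$.

Let $|W|=u+1$, pick $i\in W$, and put $W'=W\setminus\{i\}$. Setting $t_i=0$ in $\tilde v_{x,r}$ amounts to replacing $x_i$ by $r_i$. Setting $t_i=1$ amounts to replacing $r_i$ by $x_i$. Denote the moments after these replacements by $M^0$ and $M^1$. Multilinearity gives
$$M(1,W)=M^1(1,W')-M^0(1,W'),$$
$$M(t^j,W)=M(t^{j-1},W')-M^0(t^{j-1},W')\qquad(j\ge1).$$
In the first line, the new moments have excess $-u\le e$. In the second, the excess is unchanged.

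(b) The sums in question are the coefficients of $\tilde v_{x,r}(t,\dots,t)$ in the basis $t^j(1-t)^{n-j}$. By the replacements above, $(\partial_W\tilde v_{x,r})(t,\dots,t)$ is a signed sum of $2^{|W|}\le2^u$ such polynomials. So the sums yield all moments needed in Proposition 1(a).

Conversely, Proposition 1(b) yields $M_{x,r}(t^j,\emptyset)$ for $0\le j\le n$. These determine $\tilde v_{x,r}(t,\dots,t)$ through a linear system with the invertible Hilbert matrix. □

*Proof of Proposition 2.* For integers $a\ge0$ and $0\le j\le c'$, the beta integral gives
$$\int_0^1t^a\binom{c'}jt^j(1-t)^{c'-j}\,dt=\frac{c'!}{(c'+a+1)!}\,(j+1)\cdots(j+a). \tag{7}$$
This is a polynomial of degree $a$ in $j$. By the assumption on $H$, the sum $\sum_jh_jg(j)$ is zero for every polynomial $g$ of degree less than $m$. It equals $H^{(m)}(1)$ for monic $g$ of degree $m$. Taking $c'=c$ proves (b).

For (a), we may substitute $1-t$ for $t$, so assume the common label is $t$. Let $C'$ be the set of coordinates of $C$ with another label, and put $c'=c-|C'|\ge c-\rho$. With $(\Delta h)_j=h_{j+1}-h_j$ and $z^I=\prod_{i\in I}z_i$, Newton's formula gives
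$$F(z)=\sum_{I\subseteq C'}P(z)\,z^I\,(\Delta^{|I|}h)_{|z_{C\setminus C'}|}.$$
The polynomial $w\cdot\partial_W(Pz^I)(\gamma)$ is zero or has degree at most $\deg P+|I|+e<m+|I|$. By (7), the term for $I$ therefore contributes
$$\sum_{j=0}^{c'}(\Delta^{|I|}h)_j\,g_I(j)$$
to $\Lambda(F)$, where $g_I$ is a polynomial of degree less than $m+|I|$.

The sequence $\Delta^{|I|}h$ is supported in $[\rho-|I|,c-\rho]\subseteq[0,c']$, so we may sum over all integers $j$. Summation by parts moves the $|I|$ differences onto $g_I$ and leaves a polynomial of degree less than $m$. The sum is therefore zero. □

*Proof of Theorem 2.* Write $n=16g$ and assume $g\ge d$. Choose uniformly at random disjoint coordinates for $g$ guards of each form, and $g$ further coordinates that stay unused. Let $C$ consist of the other $11g$ coordinates. Let $P$ be the product of the guards, and define $F$ as in Proposition 2 with
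$$H=X^{2g}(1-X)^{3g+d},\qquad\rho=2g=n/8 .$$
The coefficients of $H$ are supported in $[2g,6g]\subseteq[\rho,c-\rho]$, and $\deg P=3g$.

By Proposition 2(a), every coherent probe of excess less than $d$ vanishes on $F$. By part (b), the probe with $\gamma=(t,\dots,t)$, $w=t^d$ and $W=\emptyset$ does not vanish. By Proposition 1(b), its value is a SHAP value of a fixed tree of depth $d+1$. The algorithm must therefore distinguish $F$ from the zero function.

Fix an incoherent probe. Either one of the labels $0,1,\partial$ occurs at least $n/48$ times, or both $t$ and $1-t$ occur more than $n/16$ times. Depending on the case, reveal one by one the first $\lfloor n/100\rfloor$ guards $z_i$, guards $1-z_i$, unused coordinates, or guards $1-z_i-z_j$.

Conditionally on the earlier steps, each step trips a guard or puts an unused coordinate in $W$ with probability at least
$$\min\Big\{\tfrac1{48}-\tfrac1{100},\;2\big(\tfrac1{16}-\tfrac1{50}\big)^2\Big\}>\tfrac1{300}.$$
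Either event forces $\Lambda(F)=0$. Hence $\Lambda(F)\ne0$ with probability at most $\varepsilon=(299/300)^{\lfloor n/100\rfloor}$.

A prediction is an incoherent probe. By Proposition 1(a), any other call depends on $F$ through at most $2^d$ probes of excess less than $d$. Fix the random bits of an algorithm that makes at most $T$ calls, and run it on the zero function. It receives the same answers on $F$ with probability at least $1-2^dT\varepsilon$. Success probability $2/3$ on both inputs requires $2^dT\varepsilon\ge1/3$. □

For Proposition 3 we use the following result of Sudan (1997) and Guruswami and Sudan (1999).

**List decoding.** *Given $J$ distinct points of $\mathbb F_q^2$, whose first components may repeat, and a number $a>\sqrt{2kJ}$, one can list all polynomials of degree at most $k$ through at least $a$ of the points in time polynomial in $J$, $k$ and $q$.*

*Proof of Proposition 3.* Let $q=p^6$ and $V=\mathbb F_q^5$. Index the left coordinates $a_\xi$ and the right coordinates $b_\xi$ by $\xi=(\alpha,\lambda,\beta,\lambda',\beta')\in V$. Read $y$ as the coefficient vector of a polynomial over $\mathbb F_q$ of degree less than $k$. Fix a map $\pi\colon\mathbb F_q\to\{0,\dots,p-1\}$ with fibres of equal size, and assign the colours
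$$\operatorname{col}(a_\xi)=\pi\big(\lambda\,y(\alpha)+\beta\big),\qquad \operatorname{col}(b_\xi)=\pi\big(\lambda'y(\alpha)+\beta'\big).$$

Let $\tau_0=0$, and let $\tau_1,\dots,\tau_\ell$ be a basis of $V$ over $\mathbb F_2$. Then $\ell=30\log_2p\le p-3$. For $0\le j\le\ell$, put the guard $1-a_\xi-b_{\xi+\tau_j}$ wherever both coordinates have colour $j$. Put $z_i$ on every coordinate of colour $\ell+1$, and $1-z_i$ on every coordinate of colour $\ell+2$. The colour of a coordinate determines its only possible guard, so the guards are disjoint.

(a) For fixed $y$ and $\tau$ and uniform $\xi$, the colours of $a_\xi$ and $b_{\xi+\tau}$ are independent and uniform. This gives the stated counts, with $(\ell+1)p^{28}$ guards of the third form.

(b) Choose $\alpha$ with $y(\alpha)\ne y'(\alpha)$. Then $\lambda$ and $\beta$ can be chosen to give $a_\xi$ any prescribed pair of colours under $y$ and $y'$.

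(c) Put $\varepsilon=1/(128p)$. We first prove the following.

*Claim.* Given $\tau\in V$, a colour $\theta$ and a set $E\subseteq V$ with $|E|\ge\varepsilon|V|$, one can list in polynomial time every $y$ for which no $\xi\in E$ has $\operatorname{col}(a_\xi)=\operatorname{col}(b_{\xi+\tau})=\theta$.

Let $\delta=\varepsilon/2$, and let $\alpha_\tau$ be the first component of $\tau$. For at least $\delta q$ values of $\alpha$, the set $E$ contains at least a fraction $\delta$ of the $\xi$ with first component $\alpha$. Select exactly $\delta q=p^5/256$ such values.

Fix a selected $\alpha$, and draw the other four components of $\xi$ uniformly. For $(\mu,\mu')\in\mathbb F_q^2$, consider the event that both colours equal $\theta$ when $\mu$ and $\mu'$ are substituted for $y(\alpha)$ and $y(\alpha+\alpha_\tau)$ in the left and right colour, respectively. This event has probability $p^{-2}$. The events of two pairs that differ in both components are independent.

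Call a pair *bad* if its event is disjoint from $E$. Greedily choose a maximal family of bad pairs in which any two differ in both components. If it has $J'\ge1$ members, then by Chebyshev's inequality none of their events occurs with probability at most $p^2/J'$. This probability is at least $\delta$, so $J'\le256p^3$. Mark the points $(\alpha,\mu)$ and $(\alpha+\alpha_\tau,\mu')$ for each member.

Let $y$ be as in the claim. For each selected $\alpha$, the pair $(y(\alpha),y(\alpha+\alpha_\tau))$ is bad. By maximality, the graph of $y$ contains a marked point over $\alpha$ or over $\alpha+\alpha_\tau$. So it contains at least $\delta q/2$ distinct marked points, out of $J\le512p^3\delta q$. The condition $\delta q/2>\sqrt{2kJ}$ follows from $p^2>2^{20}k$. List decoding proves the claim.

Now consider the following subsets of $V$:

- for each side and each label in $\{0,1\}$, the $\xi$ whose coordinate on that side has that label;
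- for each $0\le j\le\ell$, the $\xi$ for which $a_\xi$ and $b_{\xi+\tau_j}$ have labels $t$ and $1-t$, in either order.

If one of them has size at least $\varepsilon|V|$, apply the claim to it. Use $(\tau,\theta)=(0,\ell+1)$ for label $0$, use $(0,\ell+2)$ for label $1$, and use $(\tau_j,j)$ for the second kind. Every $y$ outside the resulting list has a tripped guard.

It remains to show that the probe is coherent if all these sets are smaller. Since $|W|\le\varepsilon|V|$, at most a fraction $3\varepsilon$ of each side then has a label outside $\{t,1-t\}$. So the labels of $a_\xi$ and $b_{\xi+\tau_j}$ differ for at most a fraction $7\varepsilon$ of all $\xi$. Combining this with the case $j=0$, the labels of $a_\xi$ and $a_{\xi+\tau_j}$ differ for at most a fraction $14\varepsilon$.

Every $\tau\in V$ is a sum of at most $\ell$ basis vectors. Hence the labels of $a_\xi$ and $a_{\xi+\tau}$ differ for at most a fraction $14\ell\varepsilon$. Averaging over $\tau$ shows that one label covers all but a fraction $14\ell\varepsilon$ of the left side. It covers all but a fraction $(14\ell+7)\varepsilon<1/8$ of the right side. It is too frequent to be $0$, $1$ or $\partial$, so the probe is coherent. □

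**Lemma 1.** *The polynomial $H$ of Subsection 3.3 has a zero of order exactly $m$ at $1$, and its coefficients are integers with $|h_j|\le2^K$. They are supported in $[\rho,c-\rho]$ for $\rho=n_1/8$ and $c=|C_y|$. Both $c$ and the number of padding coordinates are independent of $y$, and the latter is at least $|\kappa|$.*

*Proof.* Each factor $1-X^{j-i}$ has a simple zero at $1$, which gives the order. Up to sign and a power of $X$, the product $\prod_{i<j}(1-X^{j-i})$ is the Vandermonde determinant $\det(X^{ij})_{0\le i,j<s}$. The absolute values of its coefficients thus sum to at most $s!$. Hence $|h_j|\le(s!)^R\le2^K$.

The same product has degree $(s^3-s)/6$, so $h$ is supported in $[n_1/8,7n_1/24]$. By Proposition 3(a), $c$ is independent of $y$ and at least $n_1/2$. This gives the support condition.

Without padding, the degree of $P_y$ is independent of $y$ and at most
$$(K+1)n_0+3n_1/s^2\le Rs\,(2\sqrt s\log_2s+3)\le Rs(s-1)/4=m/2 .$$
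So there are at least $m/2-|\kappa|\ge|\kappa|$ padding coordinates. □

For the next two lemmas, write a probe as
$$\Lambda(F)=\int_0^1w(t)\sum_{z\in\{0,1\}^n}F(z)\prod_i\omega_i(z_i)\,dt . \tag{8}$$
Here $(\omega_i(0),\omega_i(1))$ is $(-1,1)$ for $i\in W$ and $(1-\gamma_i,\gamma_i)$ otherwise.

**Lemma 2.** *Given $y$ and any probe $\Lambda$, both $\Lambda(G_y)$ and $\Lambda(\operatorname{par})$ can be computed in polynomial time.*

*Proof.* The value (4) can be computed by reading each bit once. Read the large region first and then the small regions in order, keeping the two coordinates of each guard or matched pair adjacent. Read the padding last. It suffices to store $|z_{C_y}|$ and constantly many bits, for the running product, the current pair, the parities and the comparison with $|h|$. There are thus $O(n_1)$ states per step.

Propagating the weights $\omega_i$ through these states gives the sum in (8) as a polynomial in $t$ with coefficients of polynomial length. We integrate it exactly. For $\operatorname{par}$, two states suffice. □

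**Lemma 3.** *If $\Lambda$ is coherent on every small region, then $\Lambda(G_y)=2^{-K-1}\Lambda\big(P_y\,h_{|z_{C_y}|}\big)$ for every $y$.*

*Proof.* Each small region has at least $(1-3/p)n_0/2>n_0/8$ matched pairs. So in each of them we can choose a pair whose two labels are equal. Swapping the two bits of this pair preserves the weight in (8), the value $P_y(z)$ and the number $h$. If $P_y(z)\ne0$, the two bits differ, so the swap flips the parity $\chi_i$ of that region.

We may therefore replace $G_y$ in (8) by its average over all $2^{K+1}$ combinations of these swaps. If $P_y(z)\ne0$, these combinations give each value of $(\chi_0,\dots,\chi_K)$ once. Since $|h|\le2^K$, exactly $|h|$ values of $(\chi_1,\dots,\chi_K)$ pass the first test in (4). For each of them, exactly one value of $\chi_0$ passes the second. The average is thus $2^{-K-1}P_y(z)\,h$, which also holds if $P_y(z)=0$. □

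*Proof of Theorem 3.* **Values.** Suppose $G_y(z)\ne0$. Then $P_y(z)=(-1)^a$, where $a$ counts the guards $1-z_i-z_j$ with both bits equal to one. The number of left guards $z_i$ is even, so $a$ has the parity of the guarded left bits. By the last test in (4), $G_y(z)=(-1)^{\operatorname{par}(z)}$. By Proposition 3(b), at most one $G_y$ is nonzero at $z$. Hence $F_\psi(z)\in\{0,1\}$.

**Tractability.** Let $\Lambda$ be a probe with $|W|\le p$. If it is incoherent on some region, then $\Lambda(G_y)=0$ for every $y$ outside the list of Proposition 3(c). Lemma 2 evaluates the remaining terms. This case needs no bound on the excess, so it also computes predictions in polynomial time.

Now suppose $\Lambda$ is coherent on all regions and has excess $e<\kappa$. Then $\deg P_y+e<m$. By Lemmas 1 and 3 and Proposition 2(a), we have $\Lambda(G_y)=0$ for every $y$. So Algorithm 1 is correct and runs in polynomial time.

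By Proposition 1(a), this solves $\mathrm{SHAP}_{\mathcal F_\kappa}(d,u)$ for $d-u<\kappa$, apart from leaves with $p<u$. For fixed $u$, those leaves have a bounded number of features, and we evaluate (8) directly.

**Hardness.** Let $\Lambda^*$ have $\gamma=(t,\dots,t)$ and $w=t^{\max(\kappa,0)}$, and let $W$ consist of $\max(-\kappa,0)$ padding coordinates. This probe has excess $\kappa$ and is coherent on every region.

The polynomial $w\cdot(\partial_WP_y)(\gamma)$ is a product of factors $t$, $1-t$, $1-2t$ and $2t(1-t)$, with multiplicities independent of $y$. Its degree is $m$. By Lemma 3 and Proposition 2(b), $\Lambda^*(G_y)$ is a nonzero number $\zeta$ that does not depend on $y$. Therefore
$$\Lambda^*(F_\psi)=\Lambda^*(\operatorname{par})+\zeta\cdot\#\{y: y\text{ satisfies }\psi\}.$$
Lemma 2 computes $\zeta$ and $\Lambda^*(\operatorname{par})$, so computing $\Lambda^*(F_\psi)$ is #P-hard.

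By Proposition 1(b), this is an instance of $\mathrm{SHAP}_{\mathcal F_\kappa}(u_0+\kappa,u_0)$ with $u_0=\max(1,-\kappa)$. Theorem 1(a) extends the hardness to all $d$ and $u$ with $d-u\ge\kappa$. □
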